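# Filling the squares: the exact power of persistent homology on graph products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taking products of a graph with itself or with anchor graphs makes persistent homology (PH) more expressive. We determine how far this can go. Over any prime field, two colored graphs have the same PH on all products, in all degrees and under all color-based filtrations, exactly when their incidence matrices differ by invertible row and column operations that respect colors. The hierarchy of products collapses: degree-one PH on the box product with one anchor graph, with its squares filled, already has this full power. Over a fixed $\mathbb F_p$, an anchor of polynomial size suffices and a separating filtration can be found in polynomial time. Without the squares, deciding whether one exists is NP-hard. Over $\mathbb Q$, no product exceeds the 2-FWL test, whereas over $\mathbb F_2$ a five-vertex anchor separates graphs that require a linear level of the Weisfeiler–Leman hierarchy. Finally, assuming SETH, we classify the color patterns for which every vertex-level filtration of a box product can be evaluated in near-linear time.

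## 1 Introduction

Message-passing graph neural networks distinguish no more graphs than the one-dimensional Weisfeiler–Leman (WL) test [1]. Persistent homology supplies some of the missing information and is now a common addition to these models [2, 3, 4]. Its power depends on the filtration and on the space being filtered.

For a single graph, Immonen et al. [3] characterized the power of 0-dimensional PH under color-based filtrations. Ballester and Rieck [5] compared PH with the WL hierarchy. Ji, Souza and Garg [6] then proposed filtering a box product, either of the input with itself or with an anchor. They proved that the Euler characteristic (EC) sees exactly the numbers of vertices and edges of each color type, and gains nothing from products. They also showed by example that PH does gain. This raises two questions. *How much can PH learn from products, and at what cost?*

We answer the first question for any number of factors and all homological degrees. Partition the incidence matrix of a graph into blocks according to colors. EC sees the sizes of the blocks. We show that PH on products sees exactly the matrix up to invertible changes of basis within the blocks. One anchor graph and degree one suffice to recover all of this information.

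The algebraic starting point is Auslander's theorem that dimensions of homomorphism spaces determine a module [7, 8]. Derksen et al. [9] used it to separate matrix tuples by ranks of pencils. Our main step is to realize all the required ranks by persistence diagrams of a product of just two graphs. Linear algebra over finite fields is a known way past the WL hierarchy [10, 11, 12], and our characterization shows how much of it ordinary persistence on products performs.

For the second question, fast algorithms are known when the filtration is a product of filtrations of the factors [6], and Künneth theorems cover monotone rules for combining them [13]. General color-based filtrations are left as a limitation in [6]. We give a dichotomy for vertex-level filtrations: near-linear time is always possible when one factor has three colors, and four colors can force essentially quadratic time.

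Table 1 lists the results. The proofs are in Appendix A.

**Table 1: Summary of results.**

| Result | Statement |
|---|---|
| **Expressive power (Section 3)** | |
| PH of all products $\cong$ degree-one PH with one anchor $\cong$ linear isomorphism | Theorem 1 |
| **The WL hierarchy (Section 4)** | |
| Bounded by 2-FWL over $\mathbb Q$, and by no fixed level over $\mathbb F_2$ | Theorem 2 |
| **Computation (Section 5)** | |
| Choosing a filtration is polynomial with squares and NP-hard without | Theorem 3 |
| Near-linear versus quadratic time for box products | Theorem 4 |

## 2 Preliminaries

A **graph** $G=(V,E,c)$ is finite and simple, with a coloring $c:V\to X$ by a finite set. The colors may be input features or the output of a message-passing network. The **type** of a vertex is its color. The type of an edge is the unordered pair $xy$ of colors of its ends, where $x=y$ is allowed. We write $V_x$ and $E_e$ for the vertices and edges of a given type, and call their sizes the **type counts**.

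The coefficient field $\mathbb F$ is $\mathbb Q$ or $\mathbb F_p$. Field extensions do not change persistence diagrams, so this loses nothing. Orient the edges arbitrarily and let $\partial_G:\mathbb F^E\to\mathbb F^V$ be the incidence matrix. Let $\pi_x$ be the coordinate projection onto $\mathbb F^{V_x}$, and put
$$B_e(G)=\partial_G(\mathbb F^{E_e}).$$

### 2.1 Products and Filtrations

The **cell product** $G\times A$ of two graphs has a cell $\sigma\times\tau$ for each pair of cells. Its edges are *horizontal* (edge $\times$ vertex) or *vertical* (vertex $\times$ edge). Its 1-skeleton is the box product $G\Box A$, and its other cells are squares. Products of more factors are defined in the same way.

**Definition 1 (Color-Based Filtrations).** Order types by $x\le xy$. Let $G_1,\dots,G_r$ be graphs and let $L$ be a finite cell complex, with cells ordered by the face relation. A **color-based filtration** of $G_1\times\dots\times G_r\times L$ gives the cell $\sigma_1\times\dots\times\sigma_r\times\tau$ the value
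$$\varphi(\operatorname{type}\sigma_1,\dots,\operatorname{type}\sigma_r,\tau)\in\mathbb R\cup\{\infty\},$$
where $\varphi$ is monotone in each argument. For real $t$, the cells of value at most $t$ form a subcomplex $K_t$.

On a product of graphs, color each vertex by the tuple of colors of its coordinates. There are two standard special cases.

1. A **vertex-level** filtration assigns values to vertex colors. Every other cell gets the maximum over its vertices.
2. An **edge-level** filtration gives vertices the value $0$, and gives each edge a positive value determined by the colors of its ends. Every higher cell gets the maximum over its edges.

Assigning $\infty$ to all cells of dimension at least two recovers the filtrations of box products in [6]. That paper also identifies the colors $(x,y)$ and $(y,x)$. This only restricts the filtrations, and it has no effect when the anchor has its own set of colors, as ours do.

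### 2.2 Persistent Homology

The degree-$d$ **persistence diagram** is the multiset of birth–death pairs of $t\mapsto H_d(K_t;\mathbb F)$. It is equivalent to the ranks of the maps $H_d(K_s)\to H_d(K_t)$. Pairs of length zero may be kept, as in [6], or discarded. They are determined by the other pairs and the type counts, so the choice does not affect our results. We write $\beta_d$ for Betti numbers.

## 3 The Expressive Power of Persistent Homology on Products

**Definition 2 (Linear Isomorphism).** Graphs $G$ and $H$ are **linearly isomorphic** over $\mathbb F$ if there are linear isomorphisms $P_x:\mathbb F^{V_x(G)}\to\mathbb F^{V_x(H)}$ and $R_e:\mathbb F^{E_e(G)}\to\mathbb F^{E_e(H)}$ such that
$$P\,\partial_G=\partial_H\,R,\qquad P=\bigoplus_xP_x,\quad R=\bigoplus_eR_e.$$

The choice of orientations is irrelevant. Ordinary isomorphism is the case where $P$ is a permutation matrix and $R$ is a signed permutation matrix.

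**Definition 3 (The Anchor).** The graph $U_N$ has $N$ disjoint edges, called **rungs**. Between every two of their $2N$ endpoints it also has $N$ paths of length two, each with its own midpoint. Every vertex has its own color, outside $X$.

> **Theorem 1 (Characterization of PH on Products).** For graphs $G,H$ and a prime field $\mathbb F$, the following are equivalent:
>
> 1. For every $r$, every finite cell complex $L$ and every color-based filtration, the diagrams of $G_1\times\dots\times G_r\times L$ in all degrees are the same for all choices $G_i\in\{G,H\}$.
> 2. For every $N$, the products $G\times U_N$ and $H\times U_N$ have the same degree-one diagram under every edge-level filtration with edge values in $\{1,2,3\}$.
> 3. $G$ and $H$ are linearly isomorphic over $\mathbb F$.

Condition 1 covers all box powers and the comparison of $G\Box G$, $G\Box H$ and $H\Box H$ in [6]. Adding an isolated vertex of a new color preserves linear isomorphism, so the virtual products of [6] obey the same upper bound. By condition 2, further factors and higher degrees add nothing once the squares of one anchor product are filled.

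The proof passes through systems of linear equations whose unknowns are boundaries in the graph.

**Definition 4 (Systems).** A **system** $S$ consists of finitely many variables $j\in J$ with edge types $e(j)$, finitely many equations $i\in I$ with colors $x(i)$, and coefficients $a_{ij}\in\mathbb F$ that vanish unless $x(i)\in e(j)$. Let $\nu(S,G)$ be the dimension of the space of solutions of
$$b_j\in B_{e(j)}(G)\quad(j\in J),\qquad \sum_j a_{ij}\,\pi_{x(i)}b_j=0\quad(i\in I).$$
Write $J_e$ for the variables of type $e$. The system is **acyclic** if all $a_{ij}\in\{0,\pm1\}$ and, for each $e$ separately, the bipartite graph on $I\sqcup J_e$ with edges $\{ij:a_{ij}\ne0\}$ is a forest.

The first step is a form of Auslander's theorem.

**Proposition 1 (Systems Separate).** If $G$ and $H$ have the same type counts but are not linearly isomorphic, then $\nu(S,G)\ne\nu(S,H)$ for some system $S$. Over a fixed $\mathbb F_p$, such an $S$ can be found in polynomial time.

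We want to represent variables by cycles in the anchor, and equations by edges that these cycles share. The difficulty is that overlapping cycles create further cycles, which act as unwanted variables. Acyclicity prevents this, and it can always be arranged.

**Proposition 2 (Reduction to Acyclic Systems).** For every system $S$ there are acyclic systems $S',S''$ such that
$$\nu(S,G)=\nu(S',G)-\nu(S'',G)$$
for all $G$. Over a fixed $\mathbb F_p$, they can be constructed in polynomial time.

**Proposition 3 (Realization by Persistence).** Let $S$ be acyclic and $N\ge|I|+|J|$. There is an explicit edge-level filtration, with edge values in $\{1,2,3\}$, such that for every $G$ the pair $(1,2)$ has multiplicity $\nu(S,G)$ in the degree-one diagram of $G\times U_N$.

**Example 1.** Consider the pair in Figure 1 of [6], which PH cannot separate without products. The graph $G$ is a star with a red center, one red leaf and two blue leaves. The graph $H$ is the path blue–red–red–blue. Take one variable $b$ of type red–blue and the equation $\pi_{\rm red}b=0$. In $G$, the solutions are spanned by the difference of the blue leaves. In $H$, the only solution is zero. So the pair $(1,2)$ occurs once for $G$ and never for $H$.

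## 4 Products and the Weisfeiler–Leman Hierarchy

We write $k$-FWL for the folklore test, so 2-FWL is the test also known as 3-WL. The position of product descriptors in this hierarchy depends on the field.

> **Theorem 2.**
>
> 1. If 2-FWL does not distinguish $G$ and $H$, then they are linearly isomorphic over $\mathbb Q$.
> 2. There are a constant $\kappa>0$ and one vertex-level filtration with the following property. For infinitely many $n$, there are four-colored $n$-vertex graphs $G_n,H_n$ of maximum degree four that $k$-FWL does not distinguish for any $k\le\kappa n$, although $G_n\times K_{2,3}$ and $H_n\times K_{2,3}$ have different diagrams over $\mathbb F_2$.

By Theorem 1, the first part bounds rational PH on every product. The diagrams of a filtered graph do not depend on the field, so it also bounds box products over every field. The second part uses complexes of linear size, and shows that the squares in Theorem 1 cannot be omitted.

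## 5 Computational Methods for General Filtrations

### 5.1 Choosing a Filtration

Expressivity results assert that a good filtration exists among exponentially many. With the squares filled, one can be found efficiently. In this subsection the color set is part of the input.

> **Theorem 3.**
>
> 1. Fix a prime $p$. There are a polynomial $N(n)$ and a deterministic polynomial-time algorithm that, given graphs with at most $n$ vertices, decides the conditions of Theorem 1 over $\mathbb F_p$. If they fail, it returns an edge-level filtration under which $G\times U_{N(n)}$ and $H\times U_{N(n)}$ have different degree-one diagrams.
> 2. It is NP-hard to decide whether some color-based filtration separates the diagrams of $G$ and $H$. It is also NP-hard to decide whether one separates those of $G\Box A$ and $H\Box A$ for some graph $A$.

### 5.2 Evaluating a Filtration

We now fix the colors and the filtration, and ask for the diagrams of a box product with multiplicities written in binary. Let $n$ be the total number of vertices and edges of the two factors. The product can have size $\Theta(n^2)$.

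Let $\Gamma$ be a simple graph on the color set $X$. Call $G$ **$\Gamma$-colored** if the ends of each edge have equal or $\Gamma$-adjacent colors. Call it **properly** $\Gamma$-colored if, in addition, no edge is monochromatic.

> **Theorem 4 (Dichotomy for Box Products).** Fix $\Gamma$, and let $G$ range over $\Gamma$-colored graphs.
>
> 1. Suppose every component of $\Gamma$ is a path, a cycle or the claw $K_{1,3}$. For any fixed color set of $A$ and any fixed vertex-level filtration, the diagrams of $G\Box A$ can be computed in $O(n\log n)$ time. For properly colored $G$, this also holds for edge-level filtrations.
> 2. For every other $\Gamma$, there is a fixed two-valued vertex-level filtration for which no $O(n^{2-\epsilon})$ algorithm exists for any $\epsilon>0$, unless the Strong Exponential Time Hypothesis (SETH) fails.

Taking $\Gamma=K_3$ and $\Gamma=K_4$ gives the threshold between three and four colors.

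The algorithm counts the weak components of a direct product of directed graphs without forming the product. It builds on observations of Weichsel [14] for bipartite graphs and McAndrew [15] for strongly connected digraphs. Weak connectivity of such products was studied in [16]. The lower bound is related to those for weak Fréchet distance [17], which also concern connectivity in a filtered product.

**Limitation.** Theorem 1 is relative to the coloring. With one color, linear isomorphism records only $|V|$, $|E|$ and $\beta_0$. Filtrations that use more than the colors of the factors, such as a marked diagonal, are outside its scope. The separating filtration in Theorem 3 depends on the pair of graphs, and we have not optimized the size of the anchor.

## 6 Conclusion

Under color-based filtrations, the information that PH can obtain from products is exactly the linear isomorphism class of the incidence matrix. One anchor and degree-one persistence recover it all. For the design of descriptors, this means that filling squares and choosing the field can add power that no number of box factors provides. Our results are theoretical, and it remains to be seen whether small learned anchors capture much of this power in practice.

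## A Proofs

### A.1 Proofs for Section 3

**Proof of Proposition 1.** A *representation* $Z$ consists of finite-dimensional spaces $Z_x$ and $Z_e$ for all vertex and edge types, with one linear map $Z_e\to Z_x$ for each color $x\in e$. Morphisms are families of linear maps commuting with these. Representations are modules over a finite-dimensional path algebra, so the Krull–Schmidt theorem applies.

Let $M(G)$ be the representation with spaces $\mathbb F^{V_x}$ and $B_e(G)$ and maps $\pi_x$. An isomorphism $M(G)\to M(H)$ amounts to an invertible $P=\bigoplus P_x$ with $PB_e(G)=B_e(H)$ for all $e$. Given such a $P$, the restrictions of $P\partial_G$ and $\partial_H$ to edges of type $e$ are surjections onto the same space. Their domains have equal dimension, so they differ by an isomorphism $R_e$. Our hypothesis therefore implies $M(G)\not\cong M(H)$.

*A separating representation.* We use the argument of Bongartz [8]. Write $M(G)\cong D\oplus M$ and $M(H)\cong D\oplus M'$, where $M$ and $M'$ have no nonzero summand in common. By symmetry, assume $M\ne0$. A basis $f_1,\dots,f_q$ of $\operatorname{Hom}(M,M')$ defines a map $f:M\to(M')^q$. Let $C$ be its cokernel. We claim that
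$$\dim\operatorname{Hom}(Z,M(G))\ne\dim\operatorname{Hom}(Z,M(H))\quad\text{for some }Z\in\{M,M',C\}.\tag{1}$$

Suppose not, and consider the exact sequence
$$0\to\operatorname{Hom}(C,Y)\to\operatorname{Hom}((M')^q,Y)\xrightarrow{\ \circ f\ }\operatorname{Hom}(M,Y).$$
After cancelling $D$, each of its three terms has the same dimension for $Y=M$ as for $Y=M'$. The last map is onto for $Y=M'$ by construction, so it is onto for $Y=M$. Thus $\mathrm{id}_M$ factors through $f$, and $M$ is a summand of $(M')^q$. This contradicts Krull–Schmidt and proves (1).

*From a representation to a system.* Let $\rho_x:\bigoplus_{e\ni x}Z_e\to Z_x$ be the sum of the structure maps of $Z$. Form a system $S$ with a variable of type $e$ for each basis vector of $Z_e$. For each basis vector of $\ker\rho_x$, add an equation of color $x$ whose coefficients are the coordinates of that vector.

An assignment to the variables is a family of maps $g_e:Z_e\to B_e(G)$. It extends to a morphism $Z\to M(G)$ exactly when each $\sum_{e\ni x}\pi_xg_e$ vanishes on $\ker\rho_x$, that is, when it solves $S$. The extension is then prescribed on $\operatorname{im}\rho_x$ and arbitrary on a complement. Hence
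$$\dim\operatorname{Hom}(Z,M(G))=\nu(S,G)+\sum_x|V_x(G)|\dim\operatorname{coker}\rho_x.$$
The type counts agree, so (1) gives $\nu(S,G)\ne\nu(S,H)$.

*Runtime.* Over a fixed finite field, modules given by matrices can be decomposed into indecomposables and tested for isomorphism in deterministic polynomial time [18]. This yields $M$ and $M'$. We have $q\le\dim M\cdot\dim M'$, so the remaining steps are linear algebra in polynomial dimension. ∎

**Proof of Proposition 2.** The idea is to give every occurrence of a variable its own copy, and to connect the copy to the original only through variables of other types.

*Step 1: change variables.* Fix a type $e$. For $x\in e$, let $a^{x,e}$ be the submatrix with rows of color $x$ and columns in $J_e$. There are at most two kernels $\ker a^{x,e}\subseteq\mathbb F^{J_e}$, so some basis of $\mathbb F^{J_e}$ contains a basis of each. The variables of type $e$ jointly range over $B_e(G)\otimes\mathbb F^{J_e}$, so passing to this basis preserves $\nu$. Do this for every $e$. Now the nonzero columns of each $a^{x,e}$ are linearly independent.

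Suppose that $j$ occurs in an equation of color $x$. By independence, some linear combination of the equations of color $x$ has coefficient $1$ on $j$ and $0$ on every other variable of type $e(j)$. Therefore every solution, in every graph, satisfies
$$\pi_xb_j\in\sum_{e'\ni x,\ e'\ne e(j)}\pi_xB_{e'}(G).\tag{2}$$

*Step 2: relay each occurrence.* Represent the coefficients by integers. Over $\mathbb F_p$, use $0,\dots,p-1$. Over $\mathbb Q$, clear denominators in each equation.

For each $a_{ij}\ne0$, put $x=x(i)$ and repeat the following $|a_{ij}|$ times. Introduce a new *copy* variable $w$ of type $e(j)$. Introduce a new variable $y_{e'}$ of each type $e'\ni x$ other than $e(j)$. Add two equations of color $x$:
$$\pi_xb_j=\sum_{e'}\pi_xy_{e'},\qquad \pi_xw=\sum_{e'}\pi_xy_{e'}.\tag{3}$$
In equation $i$, replace $a_{ij}b_j$ by $\operatorname{sign}(a_{ij})$ times the sum of these copies. Call the resulting system $S'$.

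The equations (3) force $\pi_xw=\pi_xb_j$, so a solution of $S'$ restricts to a solution of $S$. Conversely, every solution of $S$ extends: set $w=b_j$ and choose the $y_{e'}$ using (2). The kernel of restriction is the solution space of the system $S''$ obtained from $S'$ by deleting the original variables. This proves the formula.

*Step 3: check acyclicity.* All coefficients of $S'$ lie in $\{0,\pm1\}$. Fix a type $e$. Each equation in (3) contains at most one variable of type $e$, so it lies on no cycle of the bipartite graph for $e$. After these equations are removed, every variable occurs in at most one equation. The graph is therefore a forest. The same holds for $S''$. For fixed $p$, all steps take polynomial time. ∎

**Proof of Proposition 3.** Assign distinct oriented rungs $r_i$ and $r_j$ to the equations and the variables. For each variable $j$, choose a simple oriented cycle $\gamma_j$ in $U_N$ as follows. Its rungs are $r_j$ and the $r_i$ with $a_{ij}\ne0$, and it traverses $r_i$ with sign $a_{ij}$. Consecutive rungs are joined by paths of length two. Since $N\ge|J|$, different variables can use different paths. The cycles $\gamma_j$ are linearly independent because only $\gamma_j$ contains $r_j$.

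Let $A_e$ be the union of the $\gamma_j$ with $j\in J_e$. It contains a rung whenever it contains one of its endpoints, and a path whenever it contains its midpoint. So $A_e$ is an induced subgraph of $U_N$.

After the rungs are contracted, $A_e$ consists of $|J_e|$ circles glued at points according to the forest in Definition 4. Thus $\beta_1(A_e)=|J_e|$, and
$$\{\gamma_j:j\in J_e\}\text{ is a basis of the cycle space of }A_e.\tag{4}$$

Define the filtration on edges.

- A vertical edge $v\times\alpha$ has value $2$ if $\alpha=r_i$ for an equation with $x(i)=c(v)$. Otherwise it has value $1$.
- A horizontal edge $\varepsilon\times u$, with $\varepsilon$ of type $e$, has value $2$ if $u\in A_e$. Otherwise it has value $3$.

This is an edge-level filtration because the anchor vertices have distinct colors. The complex $K_1$ has no horizontal edges and no squares. Since $A_e$ is induced, the squares of $K_2$ are exactly the $\varepsilon\times\alpha$ with $\varepsilon\in E_e$ and $\alpha\in E(A_e)$ for some $e$.

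As $H_1(K_0)=0$, the multiplicity of $(1,2)$ is the dimension of
$$\ker\big(H_1(K_1)\to H_1(K_2)\big)=C_1(K_1)\cap\partial C_2(K_2),$$
where $C_d$ denotes cellular chains. For $\omega\in C_2(K_2)=\bigoplus_e\mathbb F^{E_e}\otimes C_1(A_e)$, we have
$$\partial\omega=(\partial_G\otimes1)\omega-(1\otimes\partial)\omega.$$
The first term is vertical and the second is horizontal. By (4), the second vanishes exactly when $\omega=\sum_jz_j\otimes\gamma_j$ with $z_j\in\mathbb F^{E_{e(j)}}$. In that case,
$$\partial\omega=\sum_jb_j\otimes\gamma_j,\qquad b_j=\partial_Gz_j\in B_{e(j)}(G).$$

This chain lies in $C_1(K_1)$ exactly when its coefficient on $v\times r_i$ vanishes for every $i$ and every $v\in V_{x(i)}$. That condition is $\sum_ja_{ij}\pi_{x(i)}b_j=0$. Finally, the map $(b_j)\mapsto\sum_jb_j\otimes\gamma_j$ is injective, since the $\gamma_j$ are independent. So the kernel has dimension $\nu(S,G)$. ∎

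**Proof of Theorem 1.** Condition 2 is a special case of condition 1.

*Condition 3 implies condition 1.* The pair $(P,R)$ is a type-preserving isomorphism between the cellular chain complexes of $G$ and $H$. The chain complex of a product is the tensor product of the chain complexes of its factors. Apply $(P,R)$ in one factor and the identity in the others. This chain isomorphism preserves the summand indexed by each $(\operatorname{type}\sigma_1,\dots,\operatorname{type}\sigma_r,\tau)$. It therefore restricts to compatible isomorphisms at all filtration values. So any factor $G$ can be replaced by $H$ without changing the diagrams.

*Condition 2 implies condition 3.* Propositions 2 and 3 give $\nu(S,G)=\nu(S,H)$ for every system $S$. The system with one variable of type $e$ and no equations gives $\dim B_e(G)=\dim B_e(H)$.

We recover the type counts with two more kinds of filtration, in which all unspecified edges have value $3$.

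- Fix a triangle of $U_N$, and give value $1$ to the edges $v\times\alpha$ with $v\in V_x$ and $\alpha$ in the triangle. Then $\beta_1(K_1)=|V_x|$.
- Fix a vertex $u$ of $U_N$, and give value $1$ to the edges $\varepsilon\times u$ with $\varepsilon\in E_e$. Then $\beta_1(K_1)=|E_e|-\dim B_e$.

Hence the type counts agree, and Proposition 1 gives condition 3. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 2, part 1.** Graphs that 2-FWL does not distinguish have equal numbers of color-preserving homomorphisms from every colored graph of treewidth at most two [19]. In particular, their type counts agree.

Let $\partial_e$ be the restriction of the incidence matrix to $E_e$, and let $\Lambda_e=\partial_e\partial_e^{\mathsf T}$. Over $\mathbb Q$, we have $\operatorname{im}\Lambda_e=B_e$. The Laplacian $\Lambda_e$ is a fixed polynomial in the projections $\pi_x$, the adjacency matrix, and the diagonal matrices counting neighbors of each color. So the trace of any word in the $\pi_x$ and $\Lambda_e$ is a fixed linear combination of homomorphism counts from colored cycles, possibly degenerate, with pendant edges. These patterns have treewidth at most two. The traces therefore agree for $G$ and $H$.

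The matrices $\pi_x$ and $\Lambda_e$ are symmetric, so the orthogonal complement of a common invariant subspace is invariant. Thus they define semisimple modules. In characteristic zero, semisimple modules with equal characters are isomorphic. We obtain an invertible rational $P$ intertwining all the $\pi_x$ and $\Lambda_e$. It is block diagonal and maps $B_e(G)$ onto $B_e(H)$. The maps $R_e$ now exist as in the proof of Proposition 1. ∎

**Proof of Theorem 2, part 2.** Let $W$ range over a family of connected cubic bipartite expanders. By König's theorem, $W$ has a proper edge coloring with colors $1,2,3$. For $\lambda:V(W)\to\mathbb F_2$, define $G_\lambda$ as follows.

- For $v\in V(W)$ and $a\in\mathbb F_2^3$ with $a_1+a_2+a_3=\lambda(v)$, there is a vertex $(v,a)$ of color $0$.
- For an edge $\varepsilon$ of color $i$ and $b\in\mathbb F_2$, there is a vertex $(\varepsilon,b)$ of color $i$.
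- The vertex $(v,a)$ is adjacent to $(\varepsilon,a_i)$ when $\varepsilon$ is the edge of color $i$ at $v$.

These are Cai–Fürer–Immerman graphs. They have $n=7|V(W)|$ vertices and maximum degree four. Take $G_n$ and $H_n$ with $\sum_v\lambda(v)$ equal to $0$ and $1$, respectively. Distinguishing them by $k$-FWL requires $k=\Omega(\operatorname{treewidth}W)=\Omega(n)$ [20, 21].

Give the vertices of $K_{2,3}$ distinct new colors, and let $m_1,m_2,m_3$ be those of degree two. A product vertex has value $2$ if it is $(g,m_i)$ with $c(g)=i$, and value $1$ otherwise. Let $\gamma_i$ be the four-cycle avoiding $m_i$. Over $\mathbb F_2$, the only relation among these cycles is $\gamma_1+\gamma_2+\gamma_3=0$.

The squares of $K_1$ are the $\varepsilon\times\alpha$ with $\varepsilon\in E_{0i}$ and $\alpha\in\gamma_i$. As in Proposition 3, its 2-cycles are the chains $\sum_iz_i\otimes\gamma_i$ with $z_i\in\mathbb F_2^{E_{0i}}$ and
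$$\pi_i\partial z_i=0\quad(i=1,2,3),\qquad \pi_0\partial z_1=\pi_0\partial z_2=\pi_0\partial z_3.$$
Each vertex of color $0$ has exactly one neighbor of color $i$, so $\pi_0\partial$ identifies $\mathbb F_2^{E_{0i}}$ with $\mathbb F_2^{V_0}$. Hence $\beta_2(K_1)$ is the nullity of the biadjacency map $\mathbb F_2^{V_0}\to\mathbb F_2^{V_1\cup V_2\cup V_3}$.

We compute the kernel of its transpose. Write a function on $V_1\cup V_2\cup V_3$ as $h(\varepsilon,b)=s_\varepsilon+t_\varepsilon b$. The condition is that $h$ sums to zero on the neighbors of every $(v,a)$. Varying $a$ shows that the three values $t_\varepsilon$ at $v$ agree. Since $W$ is connected, all $t_\varepsilon$ equal one constant $t$. The remaining conditions are
$$\sum_{\varepsilon\ni v}s_\varepsilon=t\,\lambda(v)\qquad(v\in V(W)).$$
For $t=0$, they do not involve $\lambda$. For $t=1$, they are solvable exactly when $\sum_v\lambda(v)=0$. So the two ranks differ by one, and so do the two values of $\beta_2(K_1)$. ∎

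### A.3 Proofs for Section 5

For properly $\Gamma$-colored multigraphs $G$ and $T$, define $G\otimes T$ as follows. Its vertices are the pairs of vertices of equal color. Its edges are the pairs of edges of equal type, with ends matched by color. We regard $\Gamma$ as colored by the identity, so that $G\otimes\Gamma=G$.

**Lemma 1.** Fix $A$ and a color-based filtration of $G\Box A$. For properly $\Gamma$-colored $G$, the diagrams are determined by the type counts of $G$ and by the numbers $\beta_0(G\otimes T)$, for a finite list of multigraphs $T$ independent of $G$. For a fixed vertex-level or edge-level filtration on fixed color sets, the list has constant length and is computable from $A$ in linear time.

*Proof.* Let $A_x^t$ be the subgraph of $A$ formed by the cells $\tau$ with $\varphi(x,\tau)\le t$. Let $T_t$ have a vertex of color $x$ for each component of $A_x^t$. For each $xy\in E(\Gamma)$ and each vertex $u$ with $\varphi(xy,u)\le t$, join the components of $u$ in $A_x^t$ and $A_y^t$. Collapsing the components of the vertical fibers turns $K_t$ into $G\otimes T_t$. Hence $\beta_0(K_t)=\beta_0(G\otimes T_t)$.

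For $s\le t$, form $T_{s,t}$ by adding a copy of $\Gamma$ to $T_t$ and identifying its vertex $x$ with every component of $A_x^t$ that meets $A_x^s$. The graph $G\otimes T_{s,t}$ retracts onto $G\otimes\Gamma=G$, so exactly $\beta_0(G)$ of its components meet this copy. Its other components correspond to the components of $K_t$ that avoid $K_s$. Thus
$$\operatorname{rank}\big(H_0(K_s)\to H_0(K_t)\big)=\beta_0(G\otimes T_t)-\beta_0(G\otimes T_{s,t})+\beta_0(G\otimes\Gamma).$$
These ranks at the critical values give the degree-zero diagram. Cycles never die in a filtered graph, so the degree-one diagram is given by the numbers $\beta_1(K_t)=\beta_0(K_t)-\chi(K_t)$. The Euler characteristic follows from the type counts. ∎

**Proof of Theorem 3.** For part 1, compare the type counts and test whether $M(G)\cong M(H)$, using [18]. If the type counts differ, the proof of Theorem 1 gives a separating filtration from $|V_x|$, $\dim B_e$ or $|E_e|-\dim B_e$. If only the second test fails, Propositions 1 and 2 give two acyclic systems, at least one of which separates the graphs. Select it by Gaussian elimination and apply Proposition 3. Its size has a polynomial bound, which we take as $N(n)$.

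For part 2, we use the standard reduction to equivalence of monotone formulas (cf. [22]). Given a 3-CNF formula, define two monotone functions of a set $Y$ of literals:

- $f(Y)=1$ if $Y$ contains a complementary pair.
- $g(Y)=1$ if $f(Y)=1$ or $Y$ meets every clause.

The formula is satisfiable exactly when $f\ne g$.

Build disjoint two-terminal series-parallel networks for $f$ and $g$, with links labeled by literals. In each, the links labeled in $Y$ connect the terminals exactly when the function equals $1$ at $Y$. Both $G$ and $H$ contain both networks. In $G$, add a link labeled $*$ between the terminals for $f$. In $H$, add it between the terminals for $g$.

Color all nodes $0$, and subdivide each link by a vertex colored with its label. Attach to each node a pendant vertex of every nonzero color. The graphs are properly colored over a star with center $0$, and their type counts agree.

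For a set $Y$ of nonzero colors, let $G[Y]$ be the subgraph induced by the colors $Y\cup\{0\}$. If $*\notin Y$, then $G[Y]=H[Y]$. If $*\in Y$, the added link merges two components exactly when its terminals are not already connected. So $\beta_0(G[Y])\ne\beta_0(H[Y])$ for some $Y$ exactly when the formula is satisfiable. In that case a vertex-level filtration separates $G$ and $H$ themselves.

Suppose the formula is unsatisfiable. By Lemma 1, it suffices to prove $\beta_0(G\otimes T)=\beta_0(H\otimes T)$ for connected $T$. If $T$ is a single vertex, this follows from the type counts. Otherwise let $Y$ be the set of nonzero colors of $T$. For each node $v$, its pendant vertices connect all the pairs $(v,u)$ with $u$ of color $0$. The sets of pairs over two nodes are joined whenever a link labeled in $Y$ joins those nodes. Every other vertex of the product has a neighbor of color $0$. So projection to $G[Y]$ is a bijection on components, and likewise for $H$. This gives the required equality. ∎

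**Lemma 2.** Fix $m\ge3$. For multigraphs $D,D'$ properly colored over the $m$-cycle and of total size $n$, the number $\beta_0(D\otimes D')$ can be computed in $O(n\log n)$ time.

*Proof.* Direct each edge from color $i$ to color $i+1$ modulo $m$. A *slab* is a class of the equivalence relation on arcs generated by having the same tail or having the same head. Define a multigraph $\Phi D$ whose vertices are the slabs, each colored by the color of its heads. Each vertex of $D$ with both incoming and outgoing arcs gives an arc of $\Phi D$, from its incoming slab to its outgoing slab.

*Correctness.* Components of $\Phi D$ correspond to components of $D$ that contain an arc. Writing $\iota$ for the number of isolated vertices, we get
$$\beta_0(D)=\iota(D)+\beta_0(\Phi D).$$

If two arcs of $D\otimes D'$ share a tail, then so do their coordinates. Conversely, replacing one coordinate by an arc with the same tail preserves the tail of the pair. The same holds for heads. So the slabs of $D\otimes D'$ are the products of slabs of equal color. Also, a product vertex has both incoming and outgoing arcs exactly when both coordinates do. Hence
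$$\Phi(D\otimes D')=\Phi D\otimes\Phi D'.$$

Applying $\Phi$ lowers the total number of vertices and arcs by
$$\delta=\sum_{\text{slabs }\sigma}(|\sigma|-1)+\#\{\text{vertices with no incoming arc or no outgoing arc}\}.$$
This is zero exactly when $D$ is a disjoint union of directed cycles, and then $\Phi D\cong D$. So $\Phi^nD$ and $\Phi^nD'$ are disjoint unions of directed cycles. Two such cycles of lengths $\ell,\ell'$ have $\gcd(\ell,\ell')/m$ components in their product. Therefore
$$\beta_0(D\otimes D')=\sum_{j<n}\iota(\Phi^jD\otimes\Phi^jD')+\frac1m\sum_{C,C'}\gcd(|C|,|C'|),\tag{5}$$
where $C$ and $C'$ range over the cycles of $\Phi^nD$ and $\Phi^nD'$.

Fix a color and a round $j$. Let $a,a_{\rm in},a_{\rm out},a_{\rm both}$ count the vertices of that color in $\Phi^jD$: all of them, those with incoming arcs, those with outgoing arcs, and those with both. Use primes for $\Phi^jD'$. By inclusion–exclusion, the number of isolated product vertices of that color is
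$$aa'-a_{\rm in}a'_{\rm in}-a_{\rm out}a'_{\rm out}+a_{\rm both}a'_{\rm both}.$$

*Runtime.* Store $D$ with one node for each vertex and each arc, linked by incidence. To obtain $\Phi D$, merge the arc nodes of each slab and discard duplicate links. Then delete the vertex nodes lacking an incoming or an outgoing arc. Finally exchange the roles of vertices and arcs, which only changes a global flag. Each node keeps its position on the subdivided color cycle, and its current color follows from that position and the round number.

Maintain the list of *irregular* vertices, whose in-degree or out-degree differs from one. A search from this list finds all slabs with more than one arc. These slabs contain at most $2\delta$ arcs, each with two links. Every irregular vertex is an end of such an arc or is deleted. A deleted vertex has at most one arc outside these slabs. The irregular vertices of the next round are among the merged nodes and the neighbors of deleted nodes. So a round costs $O(1+\delta)$, and all rounds together cost $O(n)$.

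The four counts for each color come from the irregular list and a counter for each position. In the last sum of (5), each factor has $O(\sqrt n)$ distinct cycle lengths. Grouping equal lengths evaluates it in $O(n\log n)$ time. ∎

**Proof of Theorem 4, part 1.** Under a vertex-level filtration, a horizontal edge over a monochromatic edge enters together with both its ends. Collapsing the monochromatic components of $G$ therefore preserves all degree-zero ranks. Euler characteristics are computed from the original type counts. So we may assume that $G$ is properly colored.

By Lemma 1, it remains to compute $\beta_0(G\otimes T)$, which we do separately over each component of $\Gamma$. Lemma 2 handles cycles. It also handles paths, since these are subgraphs of cycles.

Now let $\Gamma$ be the claw with center $0$ and leaves $1,2,3$. Isolated vertices of a leaf color contribute only isolated product vertices. Count these and delete them from both factors. Every remaining vertex of a leaf color has a neighbor. Consequently, merging two neighbors of color $i$ of a center vertex, in either factor, identifies only product vertices that are already connected.

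We may thus merge the vertices of color $i$ within each component formed by the edges of type $0i$, and discard parallel edges. Each center vertex then has at most one neighbor of each color. Replace every center vertex by edges between all pairs of its neighbors. This gives multigraphs $G^\triangle$ and $T^\triangle$ colored over a triangle.

The same replacement turns $G\otimes T$ into $G^\triangle\otimes T^\triangle$. The only components it loses are the isolated center vertices. These are the pairs with disjoint sets of neighbor colors, and they can be counted from eight counts for each factor. Lemma 2 finishes the computation. ∎

**Proof of Theorem 4, part 2.** Under SETH, for no $\epsilon>0$ can one decide in time $O(q^{2-\epsilon}\operatorname{poly}(d))$ whether two lists of $q$ vectors in $\{0,1\}^d$ contain an orthogonal pair [23]. We reduce from this problem.

A connected graph other than a path, a cycle or the claw has a vertex of degree at least three. Inspecting its neighbors shows that the graph contains one of the following subgraphs:

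- the *paw*, with edges $12,23,31,34$;
- the *fork*, with edges $01,02,03,34$;
- the star, with edges $01,02,03,04$.

*The paw.* For $a\in\{0,1\}^d$, let $w(a)$ be the cyclic word $1^{d+1}\,0\,a\,0$, of length $\ell=2d+3$. Start with a cycle of length $3\ell$ colored $3,1,2,3,1,2,\dots$, and index its vertices of color $3$ by $\mathbb Z_\ell$.

- To obtain $G_a$, replace vertex $i$ by a path colored $3,4,3$ whenever $w(a)_i=1$. The result is again a cycle.
- To obtain $T_b$, attach a pendant vertex of color $4$ to vertex $i$ whenever $w(\mathbf 1-b)_i=1$.

Each vertex of $T_b$ has at most one neighbor of each color. So the projection $G_a\otimes T_b\to G_a$ is locally injective, and the components of the product are paths or cycles covering $G_a$.

Lift a walk around $G_a$, starting with offset $s\in\mathbb Z_\ell$ in $T_b$. The offset stays constant. The walk can pass the path inserted at $i$ exactly when vertex $i+s$ of $T_b$ has a pendant. If it passes all of them, it closes after one turn. So the cycles of the product correspond to the offsets $s$ with
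$$w(a)_i\le w(\mathbf 1-b)_{i+s}\quad\text{for all }i.$$
The run of $d+1$ ones forces $s=0$, and the condition then says $a\cdot b=0$.

Let $G$ and $T$ be the disjoint unions of these graphs over the two lists. They have size $O(qd)$, and $\beta_1(G\otimes T)$ is the number of orthogonal pairs.

*The fork and the star.* In both $G$ and $T$, subdivide edges by vertices of color $0$. For the fork, subdivide the edges of types $12,23,31$. For the star, subdivide all edges. In the product, a pair of new vertices coming from edges of equal type subdivides an old product edge. Any other pair of new vertices has degree at most one. So $\beta_1(G\otimes T)$ is unchanged.

*The filtration.* Let $A$ be obtained by subdividing every edge of $T$. Color each vertex of $A$ by the type of the cell of $T$ that it represents, using a new set of colors. Give the product color $(x,y)$ the value $1$ if $y$ represents $x$ or an edge type containing $x$, and the value $2$ otherwise. This rule depends only on $\Gamma$.

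In the notation of Lemma 1, the components of $A_x^1$ are the stars around the vertices of color $x$, and $T_1=T$. Hence the diagrams of $G\Box A$ give $\beta_0(G\otimes T)$. The type counts give $\chi(G\otimes T)$, so we obtain $\beta_1(G\otimes T)$. An $O(n^{2-\epsilon})$ algorithm would therefore contradict SETH. ∎
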